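\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{assumption}[theorem]{\bf Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{\bf Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Detecting higher-order transmission from aggregate counts\\ on an unknown hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
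\maketitle

\begin{abstract}
We show that higher-order transmission in an SIS epidemic can be detected from one trajectory of the number of infected individuals, even when the contact structure is an unknown weighted and directed hypergraph. We also determine, up to logarithms, how long the trajectory must be.

Suppose that there are $N$ individuals, that weighted degrees are bounded, and that at most $K$ infected individuals act together. We construct a test that separates every pairwise network from every epidemic with a positive per-capita rate of higher-order infections, in time of order $N^{K-1}(\log N)^{2K}$. No test can do this in time $o(N^{K-1})$. If recovery confers temporary immunity, time of order $(\log N)^2$ suffices for every fixed $K$. The method treats recoveries, which occur at a common unknown rate, as randomised experiments on the hidden configuration. It needs no mean-field approximation, stationarity or mixing.

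We also prove that, on every irreducible hypergraph, the count path of the survival-conditioned $Q$-process determines the recovery rate and the average transmission rate of each order.
\end{abstract}

\section{Introduction}\label{sec:intro}
Models of contagion on hypergraphs allow a group of infected individuals to transmit at a higher rate than its members would separately~\cite{Iacopini}. Much is known about the consequences of such mechanisms, and far less about how to establish that they are present~\cite{Arruda}. The available data are often only counts, with no record of who is infected or who is in contact with whom.

Lalovic, Georgiou and Kiss~\cite{LGK} asked whether pairwise and higher-order transmission can be separated using one trajectory of the infected count. They gave a positive answer on the complete hypergraph, where the count is a birth-death chain whose birth rate is a linear combination of known functions. For a fixed population and under identifiability assumptions, they proved consistency and asymptotic normality of likelihood-based estimators under the $Q$-process, and derived a Wald test. They also point out that the reduction to one dimension is lost on general networks.

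On a general network there is reason to doubt that the question has a positive answer. St-Onge, H\'ebert-Dufresne and Allard~\cite{StOnge} showed that heterogeneous rates lead one to infer complex contagion from the time series of a simple one. The same effect is studied in~\cite{Simpson,Tang}, and the wider debate is reviewed in~\cite{Villegas}. A test calibrated on the complete hypergraph may therefore reject because of the network alone. The methods of~\cite{Cencetti,Tang} take the network into account, but they use its structure together with individual-level data. Work based on counts has used birth-death surrogates to classify networks~\cite{DiLauro}, or has treated well-mixed populations with resampled groups~\cite{Muslim}. The closest rigorous work on unknown graphs that we are aware of is by Mossel and Sridhar~\cite{MS}, who locate high-degree vertices of a pairwise SI cascade through the second derivative of the infection curve.

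This article answers the question of~\cite{LGK} for unknown hypergraphs. The null hypothesis contains all weighted directed graphs obeying a degree bound, so it includes static heterogeneity in contacts, infectivity and susceptibility. It has of order $N^2$ nuisance parameters, and the observed process is a function of a hidden chain with $2^N$ states.

Our starting point is that each recovery removes a uniformly chosen infected individual. An excess of recoveries in a short window is thus a random thinning of the infected set, and the size of the excess is visible in the count. Under thinning with retention probability $p$, the mean infection rate is a polynomial in $p$. Its coefficients depend on the network and on the configuration. Its degree, however, is at most two for every pairwise network. We estimate this polynomial from the spontaneous fluctuations of one trajectory.

Several ingredients are borrowed. Computing a response from unperturbed paths by differentiating a likelihood ratio is classical~\cite{Glynn}, as is identifying a nonlinear system by correlating its output with orthogonal polynomials of a Poisson input~\cite{Krausz}; see~\cite{Basu,Stubenrauch} for recent versions in statistical physics. Our bound on powers of the generator follows a standard argument for spin systems~\cite{Robinson}. Removing a smooth drift from a counting process by a filter with vanishing moments is related to the high-order differencing in~\cite{BMS}. Reading hidden rates from holding-time densities is standard for aggregated Markov chains~\cite{FredkinRice}.

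The main contribution is a test that is valid uniformly over hypergraphs, with a lower bound showing that its observation time is optimal up to logarithms. We also show that temporary immunity reduces this time from polynomial to polylogarithmic, and we prove exact identifiability under survival conditioning.

Section~\ref{sec:model} defines the model and summarises the results. Section~\ref{sec:response} relates the order of transmission to an observable correlation. Section~\ref{sec:survival} treats the $Q$-process. Section~\ref{sec:estimators} constructs the estimators and the test, and Section~\ref{sec:horizons} states their guarantees and the lower bound. Section~\ref{sec:discussion} discusses limitations. The longer proofs are in the appendices.

\section{Model and main results}\label{sec:model}

\subsection{Epidemics on a weighted directed hypergraph}
Let $V=\{1,\dots,N\}$ with $N\ge3$, and fix $K\ge2$. For each $v\in V$ and each $A\subset V\setminus\{v\}$ with $1\le |A|\le K$, let $\beta_{A,v}\ge0$. While $v$ is susceptible and all members of $A$ are infected, $A$ infects $v$ at rate $\beta_{A,v}$. We call this an infection of \emph{type} $|A|$. Each infected individual recovers at rate $\mu>0$.

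In the \emph{SIS model}, recovery leads directly to the susceptible state. In the \emph{SIRS model}, it leads to an immune state, from which $v$ becomes susceptible at rate $\omega_v\ge0$.

Write $\eta_t$ for the configuration at time $t$ and $\cL$ for its generator. The initial configuration is arbitrary. We construct the process from independent Poisson clocks with rates $\beta_{A,v}$, $\mu$ and $\omega_v$, and denote their filtration by $(\cF_t)$. Let $x_v$ and $y_v$ be the indicators that $v$ is infected and susceptible, respectively, and put $x_A=\prod_{u\in A}x_u$. The type-$i$ and total infection rates are
\[
a_i=\sum_{(A,v):\,|A|=i}\beta_{A,v}\,x_Ay_v,\qquad \lambda=\sum_{i=1}^K a_i .
\]

The quantitative results are expressed through one bound $\kappa\ge2$.

\begin{assumption}[Weighted degrees]\label{ass:degree}
We have $\kappa^{-1}\le\mu\le\kappa$ and, for every $u\in V$,
\[
\sum_{(A,v):\,u\in A\cup\{v\}}\beta_{A,v}\le\kappa .
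\]
In the SIRS model we also have $\omega_u\le\kappa$.
\end{assumption}

\begin{example}\label{ex:running}
The complete simplicial model of~\cite{LGK} has $\beta_{A,v}=\beta_{|A|}$. With $k$ individuals infected, its infection rate is
\begin{equation}\label{eq:composite}
\sum_{i=1}^K\beta_i\binom ki(N-k).
\end{equation}
Under the usual scaling $\beta_i=O(N^{-i})$, one can take $\kappa$ independent of $N$. The same holds for lattices, household models and all other hypergraphs with bounded degrees and rates. Our bounds are polynomial in $\kappa$, so degrees of size $N^{o(1)}$ do not change any power of $N$ below. \qed
\end{example}

\subsection{Unmarked infections and the testing problem}
We observe only $X_t=\sum_v x_v(\eta_t)$ for $0\le t\le T$. This gives the numbers $N_t^{(+)}$ and $N_t^{(-)}$ of infections and recoveries up to time $t$. The number $N_{i,t}^{(+)}$ of type-$i$ infections is hidden. Procedures may use $N$, $K$ and $\kappa$, but not the rates or the initial configuration.

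For $1\le r<K$ and $0<\eps\le1$, consider the null hypothesis and the event
\[
H_{0,r}:\ \beta_{A,v}=0\text{ whenever }|A|>r,
\qquad
\cE_{r,\eps}=\Big\{\sum_{i>r}N_{i,T}^{(+)}\ge\eps NT\Big\}.
\]
Thus $H_{0,1}$ says that transmission is pairwise. A test $\varphi\in\{0,1\}$ \emph{errs} if $\varphi=1$ although $H_{0,r}$ holds, or if $\varphi=0$ although $\cE_{r,\eps}$ occurs. We define the alternative through infections that actually happen, because a hyperedge that the epidemic never reaches has no effect on the data.

\subsection{Main results}
For fixed $K$, $\kappa$ and $\eps$, the results are as follows.
\begin{enumerate}
\item In the SIS model, one test has error probability tending to zero, uniformly over hypergraphs and initial configurations, as soon as
\[
T\gg N^{K-1}(\log N)^{2K}.
\]
See Theorem~\ref{thm:test}, and Corollary~\ref{cor:survival} for conditioning on survival.
\item For suitable $\kappa$ and $\eps$, no test has this property if $1\le T\ll N^{K-1}$ (Theorem~\ref{thm:lower}). In particular, the time needed to detect triadic transmission is linear in $N$, up to logarithms.
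\item In the SIRS model, $T\gg(\log N)^2$ suffices to test $H_{0,1}$, and the number of infections of each type can be estimated from a trajectory of polynomial length (Theorem~\ref{thm:sirs}).
\item With no degree assumption, an infinite count path of the SIS $Q$-process determines $\mu$ and the average of $\beta_{A,v}$ over each type (Theorem~\ref{thm:ident}).
\end{enumerate}

Throughout, $c,c_0,c_1,\dots$ are positive constants that depend only on $K$. The value of $c$ may change from line to line. For a function $f$ of the configuration, we write
\[
\overline f=\frac1{NT}\int_0^Tf(\eta_t)\,dt
\]
for its per-capita average along the realised path.

\section{Counting processes and the response to recoveries}\label{sec:response}

\paragraph{The recovery operator.}
Let $\eta^v$ be the configuration obtained when $v$ recovers, and set
\[
\cR f(\eta)=\sum_v x_v\big(f(\eta^v)-f(\eta)\big).
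\]
This operator does not involve the hypergraph. Let
\[
b_i=\sum_{(A,v):\,|A|=i}\beta_{A,v}\,x_Ax_v
\]
be the weight of fully infected groups of type $i$, with $b_0=b_{K+1}=a_{K+1}=0$.

\begin{lemma}\label{lem:spectral}
In the SIS model, put $\lambda^{[d]}=a_d+b_d-b_{d-1}$. For every $j\ge0$,
\begin{equation}\label{eq:spectral}
\cR^j\lambda=\sum_{d=1}^{K+1}(-d)^j\lambda^{[d]}\quad\text{(SIS)},
\qquad
\cR^j\lambda=\sum_{i=1}^{K}(-i)^ja_i\quad\text{(SIRS)}.
\end{equation}
Under Assumption~\ref{ass:degree}, $|\cR^j\lambda|\le BX$ for $0\le j\le K$ in both models, where $B=(K+1)^K\kappa$.
\end{lemma}

\begin{proof}
We have $\cR x_A=-|A|x_A$. In the SIS model $y_v=1-x_v$, so $a_d+b_d$ and $b_{d-1}$ are both combinations of monomials $x_A$ with $|A|=d$. The $\lambda^{[d]}$ sum to $\lambda$. In the SIRS model a recovery changes no $y_v$, so $\cR a_i=-ia_i$. In both cases $|\cR^j(x_Ay_v)|\le(K+1)^jx_A$, and $\sum\beta_{A,v}x_A\le\kappa X$.
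\end{proof}

Under $H_{0,r}$, the functions $\lambda^{[d]}$ with $d\ge r+2$ vanish on every configuration. By~\eqref{eq:spectral}, the averages $\overline{\lambda^{[d]}}$ are fixed linear combinations of the random variables
\[
\theta_j=\overline{\cR^j\lambda},\qquad 0\le j\le K .
\]
These are the quantities that we estimate.

\begin{example}[Triadic transmission]
For $K=2$,
\[
\overline{b_2}=-\tfrac12(\theta_2+3\theta_1+2\theta_0)\quad\text{(SIS)},
\qquad
\overline{a_2}=-\theta_1-\theta_0\quad\text{(SIRS)}.
\]
Both identities hold pathwise on every hypergraph. \qed
\end{example}

\paragraph{An observable likelihood ratio.}
Replacing $\mu$ by $(1+u)\mu$, with $|u|<1$, changes the generator to $\cL+u\mu\cR$. By the likelihood formula for counting processes~\cite{ABGK}, the new law of the hidden path on $[0,t]$ has density
\begin{equation}\label{eq:LR}
L_t^u=(1+u)^{N_t^{(-)}}\exp\Big(-u\mu\int_0^tX_s\,ds\Big)
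\end{equation}
with respect to the old one. This density depends on the path only through the count. Its derivatives in $u$ are given by the Charlier polynomials
\[
\Gamma_j(d,z)=\frac{\partial^j}{\partial u^j}\Big[(1+u)^de^{-uz}\Big]_{u=0}.
\]
For instance, $\Gamma_0=1$, $\Gamma_1=d-z$ and $\Gamma_2=(d-z)^2-d$. Put
\[
Y_j(t)=\Gamma_j\Big(N_t^{(-)},\,\mu\int_0^tX_s\,ds\Big),\qquad \rho=12K\kappa .
\]

\begin{proposition}[Response formula]\label{prop:response}
Suppose that Assumption~\ref{ass:degree} holds, $j\ge1$ and $0<\Delta\le1/(4\rho)$. From every initial configuration, $\E Y_j(\Delta)=0$ and
\[
\Big|\frac{j+1}{\Delta^j}\,\E\big[Y_j(\Delta)N_\Delta^{(+)}\big]-\E\int_0^\Delta(\mu\cR)^j\lambda(\eta_t)\,dt\Big|
\le3(j+1)!\,\kappa(2\rho)^{j+1}N\Delta^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The integral is on the scale $N\Delta$, and the error is smaller by a factor $\Delta$, uniformly in $N$. We can therefore use windows that contain almost $N$ events.

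\section{Survival conditioning and the \texorpdfstring{$Q$}{Q}-process}\label{sec:survival}
In this section we consider the SIS model and identify a configuration with its infected set $S$. Let $\tau_0$ be the extinction time, and let $Q^+$ be the restriction of the generator to non-empty sets.

\begin{assumption}[Irreducibility]\label{ass:irr}
The matrix $Q^+$ is irreducible.
\end{assumption}

This holds, for example, if the pairwise arcs form a strongly connected digraph. Perron--Frobenius theory then gives $\gamma<0$ and $h>0$ with $Q^+h=\gamma h$. The $Q$-process, which is the limit of conditioning on long survival~\cite{DS}, has law $\widetilde\P$ given on paths up to time $t$ by
\begin{equation}\label{eq:Q}
d\widetilde\P=\mathbf 1_{\{\tau_0>t\}}\,e^{-\gamma t}\,\frac{h(\eta_t)}{h(\eta_0)}\,d\P .
\end{equation}
Here the tilt $h$ is an unknown function of the hidden state. It can nevertheless be removed. Define
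\[
\beta_i^{\mathrm{av}}=\frac1{\binom Ni(N-i)}\sum_{(A,v):\,|A|=i}\beta_{A,v},\qquad 1\le i\le N-1,
\]
where $\beta_{A,v}=0$ for $|A|>K$.

\begin{theorem}[Identifiability under the $Q$-process]\label{thm:ident}
Consider two SIS models satisfying Assumption~\ref{ass:irr}, with arbitrary sizes, orders, rates and non-empty initial sets. If the laws of $(X_t)_{t\ge0}$ under their $Q$-processes are not mutually singular, then the models have the same $N$, the same $\mu$, and the same $\beta_i^{\mathrm{av}}$ for every $i$.
\end{theorem}

The proof is in Appendix~\ref{app:ident}. Since the rates are non-negative, the count determines exactly which types are present. On the complete hypergraph $\beta_i^{\mathrm{av}}=\beta_i$, so the identifiability condition~\cite[Assumption~6.1]{LGK} always holds for the simplicial SIS model with $K\le N-1$.

\begin{example}
The individual rates need not be identifiable. Take a regular tournament on an odd number $N$ of vertices, with rate $2\beta$ on each arc. Exactly $k(N-k)/2$ arcs leave each set of size $k$. The count therefore has the same law as on the complete graph with rate $\beta$. \qed
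\end{example}

The proof of Theorem~\ref{thm:ident} uses visits to the fully infected state, which may be exponentially rare. The procedures of the next section use typical fluctuations instead.

\section{Filters, estimators, and tests}\label{sec:estimators}
Proposition~\ref{prop:response} suggests correlating $\Gamma_j$ with the number of infections in a window. Heuristically, recoveries fluctuate by a relative amount $N^{-1/2}$, so the $j$-th order response is of size $N^{1-j/2}$. Against noise of size $N^{1/2}$, about $N^{j-1}$ windows are needed. To reach this noise level we must subtract the mean number of infections, which is hidden and may vary on the scale $N$. We do so by extrapolating from the recent past.

\subsection{A filter for the infection count}
Fix an accuracy $0<\delta\le1$ and set
\begin{equation}\label{eq:tuning}
\ell=\frac1{4\rho},\qquad m=\lceil\log_2N\rceil,\qquad
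\Delta=\frac{\delta}{3(K+1)!\,(2\rho\kappa)^{K+1}m^2}.
\end{equation}
Note that $\Delta\le\ell/m^2$. With $P_n$ the Legendre polynomials, the polynomials $p_n(s)=\sqrt{(2n+1)/\ell}\,P_n(1+2s/\ell)$ are orthonormal on $[-\ell,0]$. Define
\[
\psi(s)=
\begin{cases}
-\displaystyle\sum_{n=0}^{m-1}p_n(s)\int_0^\Delta p_n(t)\,dt, & -\ell<s\le0,\\[1ex]
1, & 0<s\le\Delta,
\end{cases}
\]
and $\psi=0$ elsewhere. Then $\int\psi p=0$ for every polynomial $p$ of degree less than $m$.

\subsection{Estimators of the response}
Let $1\le j\le K$ and $T\ge1$. Put $t_n=\ell+n\Delta$. For each $n\ge0$ with $t_{n+1}\le T$, let
\[
D_n=N^{(-)}_{t_{n+1}}-N^{(-)}_{t_n},\qquad
I_n=\int_{t_n}^{t_{n+1}}X_t\,dt,\qquad
F_n=\int\psi(t-t_n)\,dN_t^{(+)} .
\]
For a working value $\nu$ of the recovery rate, define
\[
W_j(\nu)=\frac{j+1}{NT\Delta^j}\sum_n\Gamma_j(D_n,\nu I_n)\,F_n .
\]
If $\overline X<\delta/B$, set $\check\theta_j=0$. Otherwise, let $\hat\mu$ be the point of $[\kappa^{-1},\kappa]$ nearest to $N_T^{(-)}/\int_0^TX_t\,dt$, and let $\check\theta_j$ be the point of $[-B,B]$ nearest to $\hat\mu^{-j}W_j(\hat\mu)$.

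To obtain exponential error bounds we average over blocks. Let
\[
L_j=(\kappa/\delta)^{c_0}N^{j-1}(\log N)^{2j},
\]
with $c_0$ sufficiently large. Divide $[0,T]$ into $\lfloor T/L_j\rfloor$ equal blocks, compute $\check\theta_j$ on each block with accuracy $\delta/4$, and let $\hat\theta_j$ be the average. If $T<L_j$, set $\hat\theta_j=0$. Finally, let $\hat\theta_0=N_T^{(+)}/(NT)$.

\subsection{The test}\label{sec:test}
The Vandermonde matrix $((-d)^j)_{0\le j\le K,\,1\le d\le K+1}$ is invertible. Let $c_1\ge1$ bound the $\ell^\infty$ operator norm of its inverse. Given $\eps$, take
\begin{equation}\label{eq:delta}
c_2=5(K+2)c_1,\qquad \delta=\Big(\frac{\eps}{4Kc_2\kappa}\Big)^{2^K}.
\end{equation}
Solve $\sum_{d=1}^{K+1}(-d)^j\hat\Lambda_d=\hat\theta_j$, $0\le j\le K$, and define
\begin{equation}\label{eq:test}
\varphi_r=\mathbf 1\Big\{\max_{d\ge r+2}|\hat\Lambda_d|>c_1\delta\Big\}.
\end{equation}

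\section{Observation horizons}\label{sec:horizons}
The upper bounds in this section hold for every $T>0$ and every initial configuration. They are proved in Appendix~\ref{app:upper}, and the lower bound is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Estimation of the response]\label{thm:est}
Suppose that Assumption~\ref{ass:degree} holds, in either model. For $0\le j\le K$ and $0<\delta\le1$,
\[
\P\big(|\hat\theta_j-\theta_j|>\delta\big)\le2\exp\Big(-\frac{T}{(\kappa/\delta)^cN^{j-1}(\log N)^{2j}}\Big).
\]
\end{theorem}

\subsection{Testing for higher-order transmission}
Theorem~\ref{thm:est} and Lemma~\ref{lem:spectral} control false rejections. Power needs a further argument, since $\lambda^{[d]}$ contains terms of both signs and, for $K=2$, the test sees $b_2$ rather than $a_2$. The link is that an infection of type $i$ leaves behind a fully infected group, so $\overline{a_i}$ cannot be large while $\overline{b_i}$ is small.

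\begin{theorem}[Detection on an unknown hypergraph]\label{thm:test}
There is $c=c(K)$ such that the following holds with
\[
T_*=(\kappa/\eps)^cN^{K-1}(\log N)^{2K}.
\]
For every SIS model satisfying Assumption~\ref{ass:degree}, every $1\le r<K$ and every $0<\eps\le1$:
\begin{enumerate}
\item[(i)] if $H_{0,r}$ holds, then $\P(\varphi_r=1)\le c\,e^{-T/T_*}$;
\item[(ii)] in all cases, $\P(\varphi_r=0,\ \cE_{r,\eps})\le c\,e^{-T/T_*}$.
\end{enumerate}
\end{theorem}

Because these bounds are exponential, the test needs no correction for survival selection when extinction is slow on the scale $T_*$.

\begin{corollary}\label{cor:survival}
In the setting of Theorem~\ref{thm:test}, if $\P(\tau_0>T)\ge e^{-T/(2T_*)}$, then
\[
\P(\varphi_r\text{ errs}\mid\tau_0>T)\le c\,e^{-T/(2T_*)}.
\]
If Assumption~\ref{ass:irr} holds and $|\gamma|<1/T_*$, then $\widetilde\P(\varphi_r\text{ errs})\to0$ exponentially fast as $T\to\infty$.
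\end{corollary}

\begin{proof}
For the first claim, divide by $\P(\tau_0>T)$. For the second, the density in~\eqref{eq:Q} at time $T$ is at most $e^{|\gamma|T}\max h/\min h$.
\end{proof}

The power of $N$ in Theorem~\ref{thm:test} cannot be lowered.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $K\ge2$ there are $\kappa$, $\eps$, $c$ and $N_0$, depending only on $K$, with the following property. For every $N\ge N_0$ there are two SIS models $\P^0$ and $\P^1$ on $V$ that satisfy Assumption~\ref{ass:degree} and share their recovery rate and initial configuration, such that $\P^0$ is pairwise and
\[
\P^0(\varphi=1)+\P^1(\varphi=0,\ \cE_{K-1,\eps})\ge1-c\sqrt{T/N^{K-1}}-c/N
\]
for every $T\ge1$ and every test $\varphi$ based on $(X_t)_{t\le T}$. Under both models, the probability of $\{\tau_0>T\}$ is also at least the right-hand side.
\end{theorem}

Since $H_{0,1}$ implies $H_{0,r}$ and $\cE_{K-1,\eps}\subset\cE_{r,\eps}$, the bound applies to every $r$. By the last statement, conditioning on survival does not help when $T=o(N^{K-1})$.

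\begin{remark}
The two models are a complete graph on $V$ and a complete hypergraph on half of $V$. Thus, up to logarithms, the whole cost of an unknown hypergraph is already incurred in a well-mixed population when the number of individuals at risk is unknown.
\end{remark}

\subsection{Temporary immunity}
In the SIS model a recovery both removes a source and creates a target. With immunity it only removes a source, and the first-order response already reveals higher-order transmission.

\begin{theorem}[Deconvolution in the SIRS model]\label{thm:sirs}
Let $0<\eps\le1$. Uniformly over SIRS models satisfying Assumption~\ref{ass:degree}, each of the following quantities can be estimated from $(X_t)_{t\le T}$ to within $\eps$, with failure probability at most $c\,e^{-T/T_*}$:
\begin{enumerate}
\item[(i)] $(NT)^{-1}\sum_i(i-1)N^{(+)}_{i,T}$, with $T_*=(\kappa/\eps)^c(\log N)^2$;
\item[(ii)] all of $(NT)^{-1}N^{(+)}_{i,T}$, $1\le i\le K$, with $T_*=(\kappa/\eps)^cN^{K-2}(\log N)^{2K-2}$.
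\end{enumerate}
\end{theorem}

The quantity in (i) is zero under $H_{0,1}$ and at least $\eps$ on $\cE_{1,\eps}$. Estimating it to within $\eps/3$ and rejecting above $\eps/2$ gives a test with horizon of order $(\log N)^2$.

\section{Discussion}\label{sec:discussion}
A heterogeneous pairwise network can imitate a higher-order mechanism in a fitted infection curve. Our results show that it cannot imitate the full law of the count, and that, for fixed $K$ and $\kappa$, the worst-case time needed to see the difference in the SIS model is $N^{K-1+o(1)}$. The test does not estimate the network at any stage.

The main modelling assumption is that all individuals recover at the same constant rate, since this is what makes recoveries a uniform thinning. We make no claim for heterogeneous or non-exponential infectious periods. We also assume a static hypergraph and exact event times. The constants have not been optimised, and the tuning in~\eqref{eq:tuning} and~\eqref{eq:delta} is far too conservative for direct use on data.

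Three questions remain open within the model. The first is whether the logarithms in Theorem~\ref{thm:test} are necessary; in the proof they come only from the filter. The second is the detection time under survival conditioning when extinction is faster than $T_*$. Theorem~\ref{thm:ident} gives identifiability there, but no rate. The third is whether the separate counts $N^{(+)}_{i,T}$ can be estimated from an SIS trajectory of polynomial length, as they can with immunity.

\appendix

\section{Proof of identifiability under the \texorpdfstring{$Q$}{Q}-process}\label{app:ident}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
The $Q$-process is an irreducible finite chain. It jumps from $S$ to $S'$ at rate $Q^+(S,S')h(S')/h(S)$. By the eigenvalue equation, its total jump rate at $S$ is $\mu|S|+\lambda(S)+\gamma$.

\emph{Step 1: regeneration.} Almost surely $N=\max_tX_t$. The only configuration with count $N$ is $V$. The pieces of the count path between successive entrances to $N$ are therefore independent and identically distributed, and their empirical law converges almost surely to their common law. Two models whose count laws are not mutually singular thus have the same $N$ and the same law of $X$ started from $V$. We show that this law determines the other parameters. From now on, all processes start from $V$.

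\emph{Step 2: the recovery rate.} The first holding time determines $q=N\mu+\gamma$. Let $d_v=\lambda(V\setminus\{v\})$, which is positive by irreducibility. Consider the event that the first two jumps are $N\to N-1\to N$. The factors of $h$ cancel along such a loop, so on this event the two holding times $s'$ and $s$ have density
\[
e^{-q(s'+s)}\sum_v\mu d_v\,e^{-(d_v-\mu)s}.
\]
By linear independence of exponentials, this determines the measure $\pi=\sum_v\mu d_v\,\delta_{d_v-\mu}$. The function
\[
\nu\longmapsto\int\frac{\pi(dz)}{\nu(\nu+z)}
\]
is strictly decreasing on the interval of those $\nu>0$ for which $\nu+z>0$ on the support of $\pi$. This interval contains $\mu$, and the value at $\mu$ is $N$. Hence $\mu$ is determined.

\emph{Step 3: removing the tilt.} Let $\P^\circ$ be the law of the SIS chain in which the recovery of the last infected individual is suppressed. It is irreducible on non-empty sets. Put $J_t=\int_0^t\mathbf 1_{\{X_s=1\}}\,ds$. On paths surviving to time $t$ we have $d\P=e^{-\mu J_t}d\P^\circ$. Let $G$ be a bounded function of the count path on a fixed finite interval. By~\eqref{eq:Q}, for large $t$,
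\[
\frac{\widetilde\E[Ge^{\mu J_t}]}{\widetilde\E[e^{\mu J_t}]}
=\frac{\E^\circ[G\,h(\eta_t)]}{\E^\circ[h(\eta_t)]}.
\]
By the Markov property and convergence to equilibrium, the right-hand side tends to $\E^\circ G$ as $t\to\infty$. The left-hand side involves only $\mu$ and the observed law. So the law of $X$ under $\P^\circ$ is determined.

\emph{Step 4: a rapid descent.} Fix $1\le k\le N-1$. Each set of size $k$ can be reached from $V$ by $(N-k)!$ sequences of recoveries. Hence, as $t\downarrow0$, the $\P^\circ$-probability that the path begins with $N-k$ recoveries and then one infection, all before time $t$, is
\[
\frac{\mu^{N-k}t^{N-k+1}}{N-k+1}\sum_{|S|=k}\lambda(S)+O(t^{N-k+2}).
\]
This determines the sum. For $|A|=i$ and $v\notin A$, a uniform set of size $k$ contains $A$ and omits $v$ with probability $\binom ki(N-k)\big/\big[\binom Ni(N-i)\big]$. Therefore
\[
\binom Nk^{-1}\sum_{|S|=k}\lambda(S)=\sum_{i=1}^k\beta_i^{\mathrm{av}}\binom ki(N-k).
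\]
This is the composite rate~\eqref{eq:composite} with averaged parameters. As $k$ runs from $1$ to $N-1$, these equations form a triangular system with non-zero diagonal, which determines every $\beta_i^{\mathrm{av}}$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
Assumption~\ref{ass:degree} is in force throughout. We write $C$ for a number, varying from line to line, that is at most $(\kappa/\delta)^c$. Since $\kappa/\delta\ge2$, this absorbs constants depending on $K$. From~\eqref{eq:tuning} and $m^2\le2N$,
\begin{equation}\label{eq:Delta}
N\Delta\ge1/C,\qquad \Delta^{-1}\le C(\log N)^2 .
\end{equation}
The chain jumps at total rate at most $\kappa N$, and all clocks together ring at rate at most $3\kappa N$. In particular, event counts on bounded intervals have all exponential moments.

We use two standard inequalities for a square-integrable martingale $M$ with $M_0=0$. The Burkholder--Davis--Gundy inequality gives $\|M_t\|_4^2\le c\,\|[M]_t\|_2$. If the jumps of $M$ are at most $b$ in absolute value and $\langle M\rangle_T\le s^2$, then~\cite[Lemma~2.1]{vdG}
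\begin{equation}\label{eq:bernstein}
\P(|M_T|\ge x)\le2\exp\Big(-\frac{x^2}{2(s^2+bx)}\Big).
\end{equation}
As $N^{(+)}_{i,t}$ has intensity $a_i$, it follows that for every set $\mathcal I$ of types,
\begin{equation}\label{eq:counts}
\P\Big(\Big|\sum_{i\in\mathcal I}\Big(\frac{N^{(+)}_{i,T}}{NT}-\overline{a_i}\Big)\Big|\ge\delta\Big)\le2e^{-\delta^2NT/(4\kappa)}.
\end{equation}

\subsection{Locality and the response formula}

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(i)] If $\mathcal W$ is a product of $n$ factors, each equal to $\cL$ or $\mu\cR$, then $\|\mathcal W\lambda\|_\infty\le\kappa N\rho^nn!$.
\item[(ii)] If $\eta$ and $\eta'$ differ at one vertex and $0\le t\le1/\kappa$, then $|e^{t\cL}\lambda(\eta)-e^{t\cL}\lambda(\eta')|\le3\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call the indicator that at most $s$ given vertices are in given states an $s$-cylinder. Let $g$ be one. Only transitions at these vertices contribute to $\cL g$, and their rate constants sum to at most $3\kappa s$. Each contributes its rate constant times $\chi(\eta)g(\eta')-\chi(\eta)g(\eta)$, where $\chi$ indicates that the transition is possible and $\eta'$ is its result. Both products are zero or $(s+K)$-cylinders. So $\cL g$ is a combination of $(s+K)$-cylinders whose coefficients have absolute sum at most $6\kappa s$. The same holds for $\mu\cR g$.

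Now $\lambda$ is a combination of $(K+1)$-cylinders with non-negative coefficients summing to at most $\kappa N$. Iterating gives
\[
\|\mathcal W\lambda\|_\infty\le\kappa N\prod_{l=1}^n6\kappa(lK+1)\le\kappa N\rho^nn!.
\]

(ii) Run both configurations with the same clocks. A new disagreement can arise only when a clock $(A,v)$ rings and $A$ contains a vertex of disagreement. This happens at rate at most $\kappa$ times the number of disagreements. Their expected number at time $t$ is thus at most $e^{\kappa t}\le3$. Changing one vertex changes $\lambda$ by at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:response}]
By~\eqref{eq:LR},
\[
\E L_\Delta^u=1,\qquad
\E\big[L_\Delta^uN_\Delta^{(+)}\big]=\int_0^\Delta e^{t(\cL+u\mu\cR)}\lambda(\eta_0)\,dt .
\]
Differentiate $j$ times at $u=0$, which the exponential moments allow. The first identity gives $\E Y_j(\Delta)=0$. For the second, expand the matrix exponential:
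\[
\frac{\partial^j}{\partial u^j}e^{t(\cL+u\mu\cR)}\lambda\Big|_{u=0}
=j!\sum_{n\ge j}\frac{t^n}{n!}\sum_{\mathcal W}\mathcal W\lambda ,
\]
where the inner sum runs over the $\binom nj\le2^n$ products of length $n$ with exactly $j$ factors $\mu\cR$. The term $n=j$ is $t^j(\mu\cR)^j\lambda$. By Lemma~\ref{lem:local}(i) and $2\rho t\le1/2$, the others sum to at most $2\,j!\,\kappa N(2\rho t)^{j+1}$ in absolute value. Integrating over $t$,
\[
\Big|\frac{j+1}{\Delta^j}\E\big[Y_j(\Delta)N_\Delta^{(+)}\big]-\Delta(\mu\cR)^j\lambda(\eta_0)\Big|
\le2(j+1)!\,\kappa(2\rho)^{j+1}N\Delta^2 .
\]
By Dynkin's formula, $\Delta(\mu\cR)^j\lambda(\eta_0)$ differs from $\E\int_0^\Delta(\mu\cR)^j\lambda(\eta_t)\,dt$ by at most
\[
\Delta^2\|\cL(\mu\cR)^j\lambda\|_\infty\le(j+1)!\,\kappa\rho^{j+1}N\Delta^2 .
\]
Adding the two bounds completes the proof.
\end{proof}

\subsection{Moment bounds}

\begin{lemma}\label{lem:moments}
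For every window $n$ and every $0\le j\le K$,
\[
\|\Gamma_j(D_n,\mu I_n)\|_4\le C(N\Delta)^{j/2},\qquad \|F_n\|_4\le C(N\Delta)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{The Charlier weights.} By the Markov property it suffices to bound $Y_j(\Delta)$ from an arbitrary initial configuration. Let $M_t=N_t^{(-)}-\mu\int_0^tX_s\,ds$. Differentiating $dL_t^u=uL^u_{t-}\,dM_t$ in $u$ gives $dY_j(t)=jY_{j-1}(t-)\,dM_t$, with $Y_j(0)=0$ for $j\ge1$. Hence
\[
[Y_j]_t=j^2\int_0^tY_{j-1}(s-)^2\,(dM_s+\mu X_s\,ds).
\]
Let $z_j=\sup_{t\le\Delta}\|Y_j(t)\|_4$. The martingale isometry, Minkowski's inequality and $\mu X\le\kappa N$ give
\[
z_j^2\le c\,\|[Y_j]_\Delta\|_2\le c\big(\sqrt{\kappa N\Delta}+\kappa N\Delta\big)z_{j-1}^2\le CN\Delta\,z_{j-1}^2,
\]
where we used~\eqref{eq:Delta}. As $z_0=1$, the first bound follows.

\emph{The size of the filter.} We have $|P_n|\le1$ on $[-1,1]$. Laplace's formula
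\[
P_n(\cosh\alpha)=\frac1\pi\int_0^\pi(\cosh\alpha+\sinh\alpha\cos\vartheta)^n\,d\vartheta
\]
gives $0\le P_n(\cosh\alpha)\le e^{n\alpha}$ for $\alpha\ge0$. If $0\le t\le\Delta$, then $1+2t/\ell\le1+2/m^2\le\cosh(2/m)$. So $|p_n(t)|\le e^2\sqrt{(2n+1)/\ell}$ for such $t$ and $n<m$. Using $\sum_{n<m}(2n+1)=m^2$, orthonormality and $m^2\Delta\le\ell$, we get
\begin{equation}\label{eq:psi}
\|\psi\|_\infty\le e^2,\qquad \|\psi\|_1^2\le\|\psi\|_2^2\le(1+e^4)\Delta .
\end{equation}

\emph{The mean of $F_n$.} Shift time so that $t_n=0$, and condition on the configuration $\eta$ at time $-\ell$. With $F=\int\psi\,dN^{(+)}$,
\[
\E F=\int_{-\ell}^\Delta\psi(t)\,e^{(t+\ell)\cL}\lambda(\eta)\,dt .
\]
Here $\rho(t+\ell)\le1/2$. By Lemma~\ref{lem:local}(i), the terms of degree at least $m$ in the exponential series sum to at most $\kappa N2^{1-m}\le2\kappa$ in absolute value. The filter annihilates the other terms. Thus $|\E F|\le2\kappa\|\psi\|_1\le C\sqrt\Delta$.

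\emph{The fluctuations of $F_n$.} The martingale $Z_s=\E[F\mid\cF_s]-\E F$ equals
\[
Z_s=\int_{-\ell}^s\psi\,dN^{(+)}+\int_s^\Delta\psi(t)\,e^{(t-s)\cL}\lambda(\eta_s)\,dt-\E F .
\]
It has finite variation and jumps only when a clock rings. By Lemma~\ref{lem:local}(ii), a jump at time $s$ has size at most $g(s)=|\psi(s)|+3\kappa\|\psi\|_1$. So $[Z]_\Delta\le\int_{-\ell}^\Delta g^2\,d\Pi$, where $\Pi$ is the Poisson process of all rings. By~\eqref{eq:psi}, $\|g\|_\infty\le C$ and $\int g^2\le C\Delta$ on $[-\ell,\Delta]$. The mean and variance of a Poisson integral now give
\[
\|[Z]_\Delta\|_2\le3\kappa N\int g^2+\Big(3\kappa N\int g^4\Big)^{1/2}\le CN\Delta .
\]
Hence $\|F-\E F\|_4\le C\sqrt{N\Delta}$. All bounds are uniform in $\eta$.
\end{proof}

\subsection{Estimation of the response}

\begin{proposition}[One block]\label{prop:block}
For $1\le j\le K$, $T\ge1$ and every initial configuration,
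\[
\E|\check\theta_j-\theta_j|\le2\delta+Ce_T,\qquad\text{where } e_T=\Big(\frac{N^{j-1}}{T\Delta^j}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Note that $e_T\ge T^{-1/2}$. We first use the true recovery rate. Let
\[
\xi_n=\frac{j+1}{\Delta^j}\Gamma_j(D_n,\mu I_n)F_n-\int_{t_n}^{t_{n+1}}(\mu\cR)^j\lambda(\eta_t)\,dt .
\]
The variable $F_n$ is the number of infections in $(t_n,t_{n+1}]$ plus an $\cF_{t_n}$-measurable term. That term does not contribute to $\E[\xi_n\mid\cF_{t_n}]$, because the Charlier weight has conditional mean zero. By Proposition~\ref{prop:response} and~\eqref{eq:tuning},
\[
|\E[\xi_n\mid\cF_{t_n}]|\le3(j+1)!\,\kappa(2\rho)^{j+1}N\Delta^2\le\kappa^{-j}\delta N\Delta .
\]
By Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality,
\[
\E\xi_n^2\le C\Delta^{-2j}(N\Delta)^{j+1}+CN^2\Delta^2\le CN^{j+1}\Delta^{1-j}.
\]
Since $\xi_n$ is $\cF_{t_{n+1}}$-measurable, the variables $\xi_n-\E[\xi_n\mid\cF_{t_n}]$ are orthogonal. There are at most $T/\Delta$ of them, so their sum divided by $NT$ has $L^2$ norm at most $Ce_T$. The part of $[0,T]$ outside the windows has length at most one and contributes at most $C/T$ to $\mu^j\theta_j$. Therefore
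\begin{equation}\label{eq:oracle}
\E|W_j(\mu)-\mu^j\theta_j|\le\kappa^{-j}\delta+Ce_T .
\end{equation}

We now replace $\mu$ by $\hat\mu$. Let $G=\{\overline X\ge\delta/B\}$. Put $\zeta=\sqrt{N\Delta}\,|\hat\mu-\mu|$ on $G$, and $\zeta=0$ otherwise. On $G$ we have $|\hat\mu-\mu|\le B|M_T|/(\delta NT)$, where $M$ is the compensated recovery count and $\E M_T^2\le\kappa NT$. Thus
\begin{equation}\label{eq:zeta}
\|\zeta\|_2\le C\sqrt{\Delta/T}.
\end{equation}
The generating function gives $\Gamma_j(d,z+z')=\sum_{i=0}^j\binom ji(-z')^i\Gamma_{j-i}(d,z)$. On $G'=G\cap\{\zeta\le1\}$ we have $|(\hat\mu-\mu)I_n|^i\le\zeta(N\Delta)^{i/2}$ for $i\ge1$. Hence, on $G'$,
\[
|W_j(\hat\mu)-W_j(\mu)|\le\frac{c\,\zeta}{NT\Delta^j}\sum_n\sum_{i=1}^j(N\Delta)^{i/2}\,|\Gamma_{j-i}(D_n,\mu I_n)F_n| .
\]
By H\"older's inequality, Lemma~\ref{lem:moments} and~\eqref{eq:zeta},
\begin{equation}\label{eq:plug}
\E\big[|W_j(\hat\mu)-W_j(\mu)|\mathbf 1_{G'}\big]\le C\sqrt{\frac\Delta T}\,\frac{(N\Delta)^{(j+1)/2}}{N\Delta^{j+1}}=Ce_T .
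\end{equation}

It remains to combine three cases. Off $G$, the error is $|\theta_j|\le B\overline X\le\delta$ by Lemma~\ref{lem:spectral}. On $G\setminus G'$, the error is at most $2B$, and this event has probability at most $Ce_T$ by~\eqref{eq:zeta}. On $G'$, projection onto $[-B,B]$ does not increase the error, so
\[
|\check\theta_j-\theta_j|\le\kappa^j\Big(|W_j(\hat\mu)-W_j(\mu)|+|W_j(\mu)-\mu^j\theta_j|+B|\mu^j-\hat\mu^j|\Big).
\]
By~\eqref{eq:oracle}--\eqref{eq:plug}, the expectation of this on $G'$ is at most $\delta+Ce_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The case $j=0$ is~\eqref{eq:counts}. Let $j\ge1$. For $T<L_j$ the asserted bound exceeds one if $c\ge c_0+1$, so assume $T\ge L_j$. There are $q\ge T/(2L_j)$ blocks, each of length at least $L_j$, and $\theta_j$ is the average of the corresponding block quantities.

The absolute error on each block lies in $[0,2B]$. Apply Proposition~\ref{prop:block} with accuracy $\delta/4$, together with~\eqref{eq:Delta} and the Markov property. If $c_0$ is large enough, the error has conditional mean at most $3\delta/4$ given the past at the start of the block. The Azuma--Hoeffding inequality yields
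\[
\P(|\hat\theta_j-\theta_j|>\delta)\le\exp\Big(-\frac{q(\delta/4)^2}{8B^2}\Big)\le\exp\Big(-\frac{T}{CL_j}\Big).\qedhere
\]
\end{proof}

\subsection{Proofs of the testing theorems}

\begin{lemma}\label{lem:separation}
In the SIS model, for $1\le i\le K$ and $T\ge2\kappa/\delta$,
\[
\P\Big((\overline{a_i})^2>(K+1)\kappa\,\overline{b_i}+\delta\Big)\le2e^{-NT/C}.
\]
\end{lemma}

\begin{proof}
Let $w_v=\sum_{|A|=i}\beta_{A,v}x_A$, so that $a_i=\sum_vy_vw_v$ and $b_i=\sum_vx_vw_v$. A susceptible $v$ becomes infected at rate at least $w_v$, and this increases $b_i$ by at least $w_v$. Also $\cR b_i=-(i+1)b_i$. By the Cauchy--Schwarz inequality,
\[
\cL b_i\ge\sum_vy_vw_v^2-(i+1)\mu b_i\ge\frac{a_i^2}N-(K+1)\kappa b_i .
\]
Let $M_t=b_i(\eta_t)-b_i(\eta_0)-\int_0^t\cL b_i(\eta_s)\,ds$. Integrate the last display, divide by $NT$, and use Jensen's inequality and $0\le b_i\le\kappa N$. This gives
\[
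(\overline{a_i})^2\le(K+1)\kappa\,\overline{b_i}+\frac\kappa T+\frac{|M_T|}{NT}.
\]
The martingale $M$ has jumps at most $\kappa$, and $\langle M\rangle_T\le\kappa^3NT$. Apply~\eqref{eq:bernstein} with $x=\delta NT/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By~\eqref{eq:delta}, every $C$ is at most $(\kappa/\eps)^c$. We may assume $T\ge2\kappa/\delta$, since otherwise $T\le T_*$ and the bounds are trivial for large $c$. Write $\Lambda_d=\overline{\lambda^{[d]}}$. By Theorem~\ref{thm:est} and~\eqref{eq:spectral}, outside an event of probability at most $c\,e^{-T/T_*}$,
\begin{equation}\label{eq:good}
|\hat\Lambda_d-\Lambda_d|\le c_1\delta\qquad\text{for all }d .
\end{equation}
Under $H_{0,r}$ we have $\Lambda_d=0$ for $d\ge r+2$, so~\eqref{eq:good} implies $\varphi_r=0$. This proves (i).

For (ii), discard also the exceptional events of Lemma~\ref{lem:separation} and of~\eqref{eq:counts} with $\mathcal I=\{r+1,\dots,K\}$. Suppose that $\varphi_r=0$. Then $|\Lambda_d|\le2c_1\delta$ for $d\ge r+2$. Put $u_i=\overline{a_i}+\overline{b_i}$, so that $u_{K+1}=0$. For $r+1\le i\le K$,
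\[
\overline{b_i}=u_{i+1}-\Lambda_{i+1}\le u_{i+1}+2c_1\delta .
\]
Since $\overline{b_i}\le\kappa$, it follows that
\[
u_i^2\le2(\overline{a_i})^2+2\kappa\overline{b_i}\le2(K+2)\kappa\,\overline{b_i}+2\delta\le c_2\kappa(u_{i+1}+\delta).
\]
Downward induction on $i$ gives $u_i\le2c_2\kappa\,\delta^{2^{i-K-1}}$. By~\eqref{eq:delta}, this is at most $\eps/(2K)$. Hence
\[
\frac1{NT}\sum_{i>r}N^{(+)}_{i,T}<\sum_{i>r}\overline{a_i}+\delta\le\frac\eps2+\delta<\eps ,
\]
and $\cE_{r,\eps}$ does not occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sirs}]
By~\eqref{eq:spectral}, $\theta_j=\sum_{i=1}^K(-i)^j\overline{a_i}$. In particular, $\sum_i(i-1)\overline{a_i}=-\theta_1-\theta_0$, and for (i) we use $-\hat\theta_1-\hat\theta_0$. For (ii), the equations with $0\le j\le K-1$ form an invertible Vandermonde system, which we solve with $\hat\theta_j$ in place of $\theta_j$. In both cases, apply Theorem~\ref{thm:est} and~\eqref{eq:counts} with $\delta=\eps/c$.
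\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $T\le N^{K-1}$, as the claims are otherwise trivial. Set
\[
n=\lfloor N/2\rfloor,\quad k_0=\Big\lfloor\frac n{4K}\Big\rfloor,\quad \beta=\frac1{N-k_0},\quad
\alpha=\frac{N-n}{n-k_0},\quad z=z(k)=\frac{k-k_0}{n-k_0}.
\]
For large $N$ we have $1\le\alpha\le2$ and $k_0\ge4K$. Both models have $\mu=1$ and start from the infected set $\{1,\dots,k_0\}$.

\emph{Step 1: the models.} Under $\P^0$, take the complete graph on $V$ with rate $\beta$. The count is a birth-death chain with birth rates $\lambda_k^0=\beta k(N-k)$. Define
\[
g(k)=\beta\Big(1+\alpha\sum_{j=0}^{K-1}z(k)^j\Big),\qquad \beta_i=i\,\nabla^{i-1}g(1),\quad 1\le i\le K,
\]
where $\nabla$ is the forward difference. Under $\P^1$, take the complete hypergraph on $\{1,\dots,n\}$ with rates $\beta_i$, and leave the other vertices isolated.

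We check that these rates are admissible. For $0\le l\le K-1$, the mean value theorem for differences gives $\nabla^lg(1)=g^{(l)}(\xi)$ with $\xi\in[1,K]$. Moreover,
\[
g^{(l)}(\xi)=\beta\mathbf 1_{\{l=0\}}+\frac{\beta\alpha\,l!}{(n-k_0)^l}\sum_{j=l}^{K-1}\binom jlz(\xi)^{j-l}.
\]
Here $-1/(3K)\le z(\xi)\le0$. The sum is alternating, starts with $1$, and each term is at most a third of the previous one in absolute value. It therefore lies in $[2/3,1]$. So $N^{-i}/c\le\beta_i\le cN^{-i}$, and both models satisfy Assumption~\ref{ass:degree} with $\kappa$ depending only on $K$.

Newton's interpolation formula and $k\binom{k-1}{i-1}=i\binom ki$ give $\sum_i\beta_i\binom ki=kg(k)$. As $n-k=(n-k_0)(1-z)$, the birth rates of the count under $\P^1$ are
\begin{equation}\label{eq:contact}
\lambda_k^1=k(n-k)g(k)=\lambda_k^0-\beta k(N-n)z^K,\qquad 0\le k\le n .
\end{equation}

\emph{Step 2: localisation.} Let $U_t=X_t-k_0$ and $\sigma=\inf\{t:|U_t|\ge k_0/2\}$. At a state $k=k_0+U$ with $|U|<k_0/2$, the drift under $\P^1$ is
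\[
\lambda_k^1-k=-\beta kU(1+\alpha z^{K-1}).
\]
At such a state $|z|\le1/12$ and $\beta k\ge1/c$, and the total jump rate is at most $cN$. Expanding $(U\pm1)^{2K}$ and using Young's inequality, we obtain
\[
\cL U^{2K}\le-\frac2{c_3}U^{2K}+cN(1+U^{2K-2})\le-\frac1{c_3}U^{2K}+cN^K .
\]
Since $U_0=0$, Dynkin's formula gives
\[
\E^1U_{T\wedge\sigma}^{2K}+\frac1{c_3}\E^1\int_0^{T\wedge\sigma}U_t^{2K}\,dt\le cN^KT .
\]
Consequently,
\begin{equation}\label{eq:localise}
\P^1(\sigma\le T)\le\frac{cT}{N^K}\le\frac cN,\qquad
\E^1\int_0^{T\wedge\sigma}z(X_t)^{2K}\,dt\le\frac{cT}{N^K}.
\end{equation}

\emph{Step 3: the information in the count.} The two chains have the same death rates. For $p,q>0$ we have $p\log(p/q)-p+q\le(p-q)^2/q$. By the counting-process likelihood, \eqref{eq:contact} and~\eqref{eq:localise}, the relative entropy of $\P^1$ with respect to $\P^0$, for the count stopped at $T\wedge\sigma$, is at most
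\[
\E^1\int_0^{T\wedge\sigma}\frac{(\lambda^1_{X_t}-\lambda^0_{X_t})^2}{\lambda^0_{X_t}}\,dt
\le cN\,\E^1\int_0^{T\wedge\sigma}z(X_t)^{2K}\,dt\le\frac{cT}{N^{K-1}} .
\]
By Pinsker's inequality, the stopped laws are within $c\sqrt{T/N^{K-1}}$ in total variation. As $\{\sigma>T\}\subset\{\tau_0>T\}$, this and~\eqref{eq:localise} prove the claim about survival. The event $\{\varphi=1,\sigma>T\}$ depends only on the stopped count, so we also get
\begin{equation}\label{eq:lecam}
\P^0(\varphi=1)+\P^1(\varphi=0,\ \sigma>T)\ge1-c\sqrt{T/N^{K-1}}-c/N .
\end{equation}

\emph{Step 4: higher-order infections.} Before $\sigma$, infections of type $K$ occur under $\P^1$ at rate $\beta_K\binom kK(n-k)\ge2\eps N$, for some $\eps\in(0,1]$ depending only on $K$. Their compensated count has variance at most $\kappa NT$ at time $T$. By Chebyshev's inequality,
\[
\P^1\big(\sigma>T,\ N^{(+)}_{K,T}<\eps NT\big)\le\frac{\kappa}{\eps^2NT}\le\frac cN .
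\]
Together with~\eqref{eq:lecam}, this proves the theorem.
\end{proof}

\end{document}
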